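# A Limit Law for Iterated Radon Points and the Speedup of Radon Parallelization

Claude

*Autonomous unpublished manuscript*

## Abstract

Radon parallelization combines $c$ independent solutions in $\mathbb R^d$ along a tree of Radon points. The tree is known to raise the confidence at a fixed accuracy. We ask what it does to the accuracy. For $d\ge3$ and every elliptical distribution of the solutions, with no moment or density assumption, we prove that the error after $h$ levels, divided by $\rho_d^h$, converges to a law that is universal up to a linear map. The rate depends only on the dimension and satisfies $\rho_d^2\sim\pi/(2d)$. This universality fails for $d\le2$. For asymptotically normal algorithms with runtime $N^\kappa$, the speedup at high accuracy is therefore $\Theta(c^{\kappa\gamma_d})$ with $\gamma_d\to1$, whereas the exponent $1/\log_2(d+2)$ from the confidence analysis tends to zero. We also show that the confidence analysis is tight. The proofs rest on a reflection argument, which shows that the norm of a Radon point is stochastically increasing in the norms of its inputs.

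## 1 Introduction

Let a randomized algorithm $\mathcal A$ with parameter $N$ approximate the minimizer $w^*\in\mathbb R^d$ of an unobservable quasi-convex function $f$. An $(\epsilon,\Delta)$-guarantee states that its output $w$ satisfies $P(f(w)-f(w^*)>\epsilon)<\Delta$. *Radon parallelization*, due to Kamp, Boley and Gärtner [9], runs $\mathcal A$ independently on $c=r^h$ processors, where $r=d+2$. It then replaces groups of $r$ solutions by their Radon point until one solution remains.

**Definition 1.** *If $x_1,\dots,x_r$ affinely span $\mathbb R^d$, there is a $\lambda\neq0$, unique up to scaling, with $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. Its signs define the Radon partition. The convex hulls of the two parts meet in the Radon point*
$$\mathfrak r(x_1,\dots,x_r)=\sum_i|\lambda_i|x_i\Big/\sum_i|\lambda_i| .$$
*For a random vector $X$, let $\mathfrak r_0(X)=X$, and let $\mathfrak r_{h+1}(X)$ be the Radon point of $r$ independent copies of $\mathfrak r_h(X)$. We call $X$ spherical if its law is orthogonally invariant and $P(X=0)=0$. We then call $w^*+SX$ elliptical, for any invertible matrix $S$.*

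A convex set that contains all but one of the $x_i$ contains their Radon point. Hence, for convex $\mathcal K$,
$$P(\mathfrak r_{h+1}(X)\notin\mathcal K)\le\tbinom r2\,P(\mathfrak r_h(X)\notin\mathcal K)^2 .\tag{1}$$
Thus $\ln(1/\Delta)$ grows at least like $2^h=c^{1/\log_2r}$, which is the source of the speedup in [9]. However, (1) gives no gain unless a single run already reaches the final accuracy with high probability. Gains in $\epsilon$ and in $\Delta$ are treated as comparable in [9]. We ask how fast the error itself shrinks along the tree, and what its distribution becomes.

For elliptical solutions in dimension $d\ge3$ the two gains turn out to be very different. The order $2^h$ for $\ln(1/\Delta)$ is exact (Prop. 7). The error has a limit law on the scale $\rho_d^h=c^{-\gamma_d/2}$ (Thm. 5), where (Prop. 6)
$$\gamma_d:=\frac{\ln\rho_d^{-2}}{\ln r}=1-\frac{\ln(\pi/2)+o(1)}{\ln d}\qquad(d\to\infty).\tag{2}$$
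Compared with averaging Gaussian solutions, each level therefore loses only a factor $\pi/2+o(1)$ in squared error. This determines the speedup for asymptotically normal algorithms, whose solutions need not be symmetric for finite $N$ (Cor. 8).

The analyses of iterated Radon points known to us [3, 4, 8, 9, 10] all rest on the counting argument behind (1), and they give neither a rate for the error nor a limit law. Work on Gaussian Radon partitions [1, 7] concerns the sizes of the two parts in a single step. For $d=1$ the scheme is the iterated median of three, whose limit laws follow from an explicit recursion for the distribution function [11, 14]. Gains in accuracy are also known for averaging [13] and for median-based aggregation [12]. Our main idea is that the logarithm of the error follows a monotone recursion, which is bistable exactly when $d\ge3$. We then adapt methods for travelling waves: the exclusion of two half-waves of equal speed [5, 16] and the squeezing technique [2, 6].

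## 2 Monotonicity and Bistability

In this section we analyze one level of the tree, for any $d\ge2$. Radon points commute with invertible affine maps, so it suffices to treat spherical inputs. Almost surely, any $d$ independent spherical vectors are linearly independent and any $d+1$ are affinely independent. The Radon point lies in the convex hull of at most $r/2\le d$ inputs, so it is nonzero and again spherical.

Let $U_1,\dots,U_r$ be independent and uniform on the unit sphere. For $l=(l_1,l')\in\mathbb R^r$ put $X_i=e^{l_i}U_i$ and $Z=\mathfrak r(X_1,\dots,X_r)$. Let $\nu_l$ be the law of $\ln\|Z\|$, with distribution function $F(x\mid l)$. This law is symmetric in the $l_i$, and adding a constant to all $l_i$ shifts it by that constant.

Moving one input outwards can move the Radon point inwards. We show that this cannot happen in distribution.

**Proposition 2.** *There is a bounded continuous function $k(l,x)\ge0$, positive whenever $x<\min_{j\ge2}l_j$, such that for all $l'$, $x$ and $s<t$,*
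$$F(x\mid s,l')-F(x\mid t,l')\ge\int_s^tk(y,l',x)\,dy .\tag{3}$$
*Moreover, $P(\ln\|Z\|=x,\ Z\notin\{X_1,\dots,X_r\})=0$ for all $l$ and $x$.*

*Proof.* Let $(A,B)$ be the Radon partition with $1\in A$, and write $Z=\sum_A\alpha_iX_i=\sum_B\beta_jX_j$ with convex coefficients. The direction spaces $E_A,E_B$ of the two affine hulls are complementary. Let $\Pi$ project onto $E_B$ along $E_A$, and put $\omega=Z/\|Z\|$ and $p=\omega^\top\Pi\omega$.

*Derivative.* Differentiation in $l_1$ gives $\dot Z=\alpha_1X_1+\sum_A\dot\alpha_iX_i\in E_B$. Both the sum and $X_1-Z$ lie in $E_A$. Applying $\Pi$ yields $\dot Z=\alpha_1\Pi Z$, so
$$\partial_{l_1}\ln\|Z\|=\alpha_1p .\tag{4}$$

*Reflection.* We claim that for bounded measurable $\chi$ with bounded support in $l$,
$$\int\mathbb E\big[\chi(l,\|Z\|)\,\alpha_1p\big]\,dl=\int\mathbb E\big[\chi(l,\|Z\|)\,\alpha_1p\,\mathbf 1\{p>\tfrac12\}\big]\,dl .\tag{5}$$
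The underlying measure is a multiple of $\prod_i\|X_i\|^{-d}dX_i$. Fix $(A,B)$ and a base point in each part. Let the columns of the $d\times d$ matrix $V=[V_A\mid V_B]$ be the differences between the other points and their base point, and let $\alpha,\beta$ list the coefficients of those other points. The base points are $Z-V_A\alpha$ and $Z-V_B\beta$. So the configurations in general position with this partition are parametrized by an invertible $V$, a point $Z$, and $\alpha,\beta$ in open simplices, with
$$dX_1\cdots dX_r=|\det V|\,dV\,dZ\,d\alpha\,d\beta .$$
Define
$$D(\tau)=\det\big[(I+(\tau-1)\omega\omega^\top)V_A\mid V_B\big]=\big(p+\tau(1-p)\big)\det V .$$
The equality holds because the matrix is $(I+(\tau-1)\omega\omega^\top(I-\Pi))V$. Hence $p|\det V|=D(0)\operatorname{sgn}D(1)$. This is bounded for bounded $V$, so the integrals converge absolutely.

Now substitute $V_A\mapsto(2\omega\omega^\top-I)V_A$ with the other parameters fixed. This applies an orthogonal map fixing $Z$ to the points of $A$, so it preserves $dV$ and all norms. It replaces $D(\tau)$ by $(-1)^{|A|-1}D(-\tau)$, and thus $D(0)\operatorname{sgn}D(1)$ by $D(0)\operatorname{sgn}D(-1)$. Since $D(-1)=(2p-1)D(1)$, the mean of these two expressions is $p|\det V|\mathbf 1\{p>\frac12\}$ almost everywhere. This proves (5).

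*Positivity.* Let $x<\min_{j\ge2}l_j$. Fix a linear hyperplane $E$, and let $Z$ be the point of norm $e^x$ on a fixed ray in $E$ from the origin. Place $X_3,\dots,X_r$ where $d$ rays from $Z$, in fixed directions that positively span $E$, meet the respective spheres. Place $X_1$ on a fixed normal ray of $E$, and $X_2$ on the ray from $Z$ pointing away from $X_1$. This configuration has Radon point $Z$ and $E_B=E$, so $p=1$.

The construction is a smooth right inverse of the map $(X_i)\mapsto(l,\ln\|Z\|)$, which is therefore a submersion at these configurations. So the image of the measure $\alpha_1p\mathbf 1\{p>\frac12\}\,dl\,dP$ dominates a positive multiple of Lebesgue measure near each such $(l,x)$. Summing countably many bump functions with small coefficients, we find that it dominates $k(l,x)\,dl\,dx$ for some $k$ as in the statement.

*Integration.* Let $\psi$ be smooth, with $\psi'\ge0$ of compact support. Almost surely $X_2,\dots,X_r$ are affinely independent, and then $\psi(\ln\|Z\|)$ is locally Lipschitz in $l_1$. By (4) and (5), for almost all $l'$,
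$$\int\psi\,d\nu_{(t,l')}-\int\psi\,d\nu_{(s,l')}\ge\int\psi'(x)\int_s^tk(y,l',x)\,dy\,dx .$$
Both sides are continuous in $l'$, so this holds for all $l'$. Integration by parts gives (3) for almost all $x$, and right-continuity gives it for all $x$.

*Atoms.* If $Z$ is not an input, then $|A|,|B|\ge2$. An infinitesimal rotation $J$ of the points of $B$ gives $\dot Z=(I-\Pi)JZ$, where $JZ$ ranges over $Z^\perp$. At a critical point of $U\mapsto\|Z\|$, the vector $Z$ is therefore an eigenvector of $\Pi^\top$. That is, $Z\perp E_A$ or $Z\perp E_B$.

In the first case, $Z$ is the point of the affine hull of $A$ nearest to the origin. The affine hull of $B$ is an independent, rotation-invariant proper flat, so it contains this nonzero point with probability zero. The second case is symmetric. Thus the critical points form a null set, and so does each level set. □

By (3) and shift equivariance, $F(\cdot\mid l)$ is strictly increasing on $(-\infty,\min_il_i)$. Next we allow inputs at the origin and at infinity. Put $\overline{\mathbb R}=[-\infty,\infty]$ and $b=2^{-d}$, and let $\delta_t$ denote the point mass at $t$.

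**Proposition 3.** *The map $l\mapsto\nu_l$ extends weakly continuously to $\overline{\mathbb R}^r$, with values in the laws on $\overline{\mathbb R}$. Up to the order of the coordinates:*

*(a) If two of the $l_i$ equal $-\infty$, then $\nu_l=\delta_{-\infty}$.*

*(b) For $t\in\overline{\mathbb R}$ we have $\nu_{(t,\infty,\dots,\infty)}=b\delta_t+(1-b)\delta_\infty$.*

*(c) In all other cases $\nu_l(\{\infty\})=0$, and $\nu_l(\{-\infty\})=b$ if some $l_i=-\infty$.*

*(d) The restriction $\xi$ of $\nu_{(-\infty,0,\infty,\dots,\infty)}$ to $\mathbb R$ is not concentrated at $0$.*

*Proof.* Let $l_1$ be the smallest coordinate. Assume first that $l_1<\infty$ and that $l_j>-\infty$ for $j\ge2$. Write $e^{l_i}=\tan\theta_i$. The vectors $(U_i\sin\theta_i,\cos\theta_i)$ almost surely span $\mathbb R^{d+1}$: those with $i\ge3$ span the graph of a linear form, and the first misses this graph. So their normalized linear dependency $\lambda$ is, up to sign, continuous at $l$. For finite $l$,
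$$Z=\sum_i|\lambda_i|U_i\sin\theta_i\Big/\sum_i|\lambda_i|\cos\theta_i .$$
Let $\mathcal E$ be the event that the linear dependency of $U_2,\dots,U_r$ has constant sign, which means that the origin is interior to their convex hull. By sign symmetry, $P(\mathcal E)=b$ [15].

In case (c) at most $d$ cosines vanish, and the corresponding vectors are linearly independent. So the denominator is positive. If $l_1=-\infty$, the numerator vanishes exactly on $\mathcal E$.

In case (b) we have $\lambda_1=0$, and the denominator vanishes. Off $\mathcal E$ the numerator does not, so $\|Z\|\to\infty$. On $\mathcal E$ the hull of $X_2,\dots,X_r$ eventually contains $X_1$, and then $Z=X_1$.

Case (a), and case (b) with $t=\infty$, follow by monotone comparison with shifts of $\nu_{(0,0,\infty,\dots,\infty)}$ and $\nu_{(0,\dots,0)}$.

For (d), write $U_2=\sum_{j\ge3}a_jU_j$. The formula gives $Z=\sum_{j\ge3}\max(a_j,0)U_j$. Near an orthonormal basis with coefficients of both signs, $0<\|Z\|<1$. □

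We identify a law $u$ on $\overline{\mathbb R}$ with its distribution function on $\mathbb R$, whose limits we denote by $u(\pm\infty)$. One level of the tree acts on the law of the log-norm by
$$Qu=\int\nu_l\,du^{\otimes r}(l).$$
By Props. 2 and 3, $Q$ is weakly continuous, commutes with shifts, and preserves the pointwise order. The constant function $q$ is the law $q\delta_{-\infty}+(1-q)\delta_\infty$. It is mapped to the constant
$$g(q)=1-(1-q)^r-(1-b)\,rq(1-q)^{r-1}.$$
Shifting to infinity shows that $(Qu)(\pm\infty)=g(u(\pm\infty))$.

The dimension enters through $g'(0)=rb=(d+2)2^{-d}$, which equals $1$ for $d=2$ and is at most $5/8$ for $d\ge3$. Also $g'(1)=0$, and $g''$ is $(1-q)^{r-3}$ times a nonzero affine function. For $d\ge3$, Rolle's theorem therefore shows that $g$ has exactly one fixed point $q^*$ in $(0,1)$, with
$$g(q)<q\ \text{ on }(0,q^*),\qquad g(q)>q\ \text{ on }(q^*,1),\qquad g'(q^*)>1 .\tag{6}$$

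## 3 Limit Law and Rate

From now on $d\ge3$. We first construct a law that $Q$ merely shifts. We then show that it attracts every law on $\mathbb R$, and finally we estimate the shift. Write $Q_vu(x)=Qu(x-v)$.

**Proposition 4.** *There are $v>0$ and a law $\phi$ on $\mathbb R$ with $Q_v\phi=\phi$. The function $\phi$ is continuous and everywhere below $1$.*

*Proof.* *Truncation.* Let $M>1$. Given a law $u$ on $[-M,M]$, choose the unique $v$ with $\int\tanh\,d(Q_vu)=0$, and move the mass of $Q_vu$ outside $[-M,M]$ to the nearest endpoint. This map is continuous. By the Schauder–Tychonoff theorem it has a fixed point $u_M$, with some shift $v_M$. Then
$$u_M\le Q_{v_M}u_M\ \text{ on }(-\infty,M),\qquad u_M\ge Q_{v_M}u_M\ \text{ on }[-M,\infty).\tag{7}$$
Fix $0<q_1<\min(q^*,\frac14)$ and $\max(q^*,\frac34)<q_2<1$. The normalization forces $u_M(1)>q_1$ and $u_M(-1)<q_2$.

By (6) and comparison with $q_1\delta_{-\infty}+(1-q_1)\delta_0$ and $q_2\delta_0+(1-q_2)\delta_\infty$, there is a $K$ such that for all $u$ and $x$,
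$$u(x+K)\le q_1\Rightarrow Qu(x)\le q_1,\qquad u(x-K)\ge q_2\Rightarrow Qu(x)\ge q_2 .$$
If $v_M>K$, then (7) propagates $u_M\le q_1$ from $(-\infty,-M)$ to $(-\infty,M)$ in steps of $v_M-K$, a contradiction. The case $v_M<-K$ is symmetric. So $v_M\to v$ along a sequence $M\to\infty$.

Let $x_M^i=\min\{x:u_M(x)\ge q_i\}$. Then $x_M^1\le x_M^2$, $x_M^1\le1$ and $x_M^2\ge-1$. If $x_M^2-x_M^1$ is bounded along a subsequence, both points are bounded, and a limit $\phi$ of the $u_M$ satisfies $Q_v\phi=\phi$. Its limits $\phi(-\infty)\le q_1$ and $\phi(\infty)\ge q_2$ are fixed points of $g$, hence equal $0$ and $1$.

*The two quantiles cannot separate.* Suppose that $x_M^2-x_M^1\to\infty$. Let $\phi_i$ be limits of $u_M(\cdot+x_M^i)$ along a common subsequence. By (7), $\phi_1\le Q_v\phi_1$ and $\phi_2\ge Q_v\phi_2$. Since $q_1\le\phi_1(\infty)\le\phi_2(-\infty)\le q_2$, (6) gives $\phi_1(\infty)=\phi_2(-\infty)=q^*$. For small $\eta>0$ put
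$$\psi_1=\min(q^*-\phi_1,\eta),\qquad\psi_2=\min(\phi_2-q^*,\eta).$$
Then $\psi_1$ decreases from $\eta$ to $0$, and $\psi_2$ increases from $0$ to $\eta$.

The laws $q^*-\psi_1$ and $q^*+\psi_2$ arise from the fixed point $q^*$ by moving mass $\eta$ into $\mathbb R$, from $-\infty$ and from $\infty$ respectively. By monotonicity, all configurations of inputs change the output in the same direction. We keep only those with exactly one input in $\mathbb R$ and at most one at $-\infty$. By Prop. 3,
$$q^*-Q(q^*-\psi_1)\ge\mu*\psi_1,\qquad Q(q^*+\psi_2)-q^*\ge\mu*\psi_2,$$
where
$$\mu=rb(1-q^*-\eta)^{r-1}\delta_0+r(r-1)(q^*-\eta)(1-q^*-\eta)^{r-2}\xi .$$
Since $\xi$ has mass $1-b$, the mass of $\mu$ tends to $g'(q^*)>1$ as $\eta\to0$.

Fix a small $\eta$, and restrict $\mu$ to a bounded interval on which it has mass $m>1$ and is not a point mass. This is possible by Prop. 3(d). Let $Y-v$ be distributed as the normalized restriction, and put $\bar\psi_i(x)=\mathbb E\psi_i(x-Y)$. Then
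$$\psi_i\ge\min(\eta,m\bar\psi_i)\ge\bar\psi_i .$$
The second inequality is strict where $0<\bar\psi_i<\eta$, which holds on an interval because $Y$ is not constant. So $\int(\psi_i-\bar\psi_i)\,dx>0$ for both $i$. But these integrals equal $-\eta\,\mathbb EY$ and $\eta\,\mathbb EY$, a contradiction.

*Properties.* Suppose the support of $\phi$ has a largest point $t$. By Prop. 2 and convexity of balls, $t$ is also the largest point in the support of $Q\phi$. Hence $v=0$. By strict convexity of balls, $Q\phi=\phi$ has no atom at $t$. Thus $0<1-\phi(x)\to0$ as $x\uparrow t$, which contradicts (1). So $\phi<1$ everywhere. Now (1) gives $1-\phi(x+v)<1-\phi(x)$ for large $x$, whence $v>0$.

Let $j(x)$ be the jump of $\phi$ at $x$, and let $X_2,\dots,X_r$ be independent spherical vectors with log-norms of law $\phi$. The last claim of Prop. 2 gives
$$j(x+v)\le r\,P\big(e^xU_1\in\operatorname{conv}(X_2,\dots,X_r)\big)\,j(x).$$
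The factor in front of $j(x)$ tends to $rb<1$ as $x\to-\infty$. Iterating towards $-\infty$ shows that $j=0$. □

Put $\rho_d=e^{-v}<1$, and let $W$ be spherical with $\ln\|W\|\sim\phi$. Then $\mathfrak r_1(W)$ has the law of $\rho_dW$.

**Theorem 5.** *Let $d\ge3$. For every elliptical $w=w^*+SX$ there is an $s>0$ such that*
$$\rho_d^{-h}\big(\mathfrak r_h(w)-w^*\big)\longrightarrow s\,SW\qquad\text{in distribution as }h\to\infty .$$

*Proof.* We must show that $Q_v^hu$ converges to a shift of $\phi$ for every law $u$ on $\mathbb R$. Let $L_1,\dots,L_r$ be independent with law $\phi$, and put $L'=(L_2,\dots,L_r)$.

*Strict comparison.* The function $\bar k(y,x)=\mathbb E\,k(y,L',x-v)$ is continuous, and it is positive because $\phi<1$. Let $\tilde u\le\phi$ be a law on $\mathbb R$. Replace the first input by a quantile-coupled sample of $\tilde u$, and then replace the others. Applying (3) to the first replacement and monotonicity to the rest gives
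$$\phi(x)-Q_v\tilde u(x)\ge\int(\phi-\tilde u)(y)\,\bar k(y,x)\,dy .\tag{8}$$
For $\tilde u=\phi(\cdot-\eta)$ the right side is $\mathbb E\int_{L_1}^{L_1+\eta}\bar k(y,x)\,dy$. So the difference quotients of $\phi$ are bounded away from zero on every bounded interval.

*Contraction in the tails.* Let $u\le\phi+\delta$. The law $\min(\phi+\delta,1)$ arises from $\phi$ by moving its top mass $\delta$ to $-\infty$. Some input is moved with probability at most $r\delta$, so $Q_vu\le\phi+r\delta$. Separating one moved input from two or more gives
$$Q_vu(x)-\phi(x)\le r\delta\,\mathbb E\big[F(x-v\mid-\infty,L')-F(x-v\mid\infty,L')\big]+\tbinom r2\delta^2 .$$
By Prop. 3(c), the expectation has upper limit at most $b$ as $|x|\to\infty$. Since $rb\le5/8$, there are $K$ and $\bar\delta>0$ such that for $\delta\le\bar\delta$,
$$u\le\phi+\delta\quad\Longrightarrow\quad Q_vu(x)\le\phi(x)+\tfrac34\delta\quad\text{for }|x|\ge K .\tag{9}$$

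*Stability.* After decreasing $\bar\delta$, there is a $C$ with $|\phi(x\pm C\delta)-\phi(x)|\ge r\delta$ for $|x|\le K$ and $\delta\le\bar\delta$. So $u\le\phi+\delta$ implies $Q_vu\le\phi(\cdot+C\delta)+\frac34\delta$. By iteration,
$$u\le\phi+\delta\quad\Longrightarrow\quad Q_v^hu\le\phi(\cdot+4C\delta)+(\tfrac34)^h\delta .\tag{10}$$
Moving the bottom mass $\delta$ to $\infty$ shows in the same way that $u\ge\phi-\delta$ implies $Q_v^hu\ge\phi(\cdot-4C\delta)-(\frac34)^h\delta$. Both bounds also apply to shifts of $\phi$.

*Convergence.* Any law $u$ on $\mathbb R$ satisfies $\phi(\cdot-a)-\bar\delta\le u\le\phi(\cdot+a)+\bar\delta$ for large $a$. The set $\Omega$ of limit points of $(Q_v^hu)$ is nonempty and compact, and $Q_v\Omega=\Omega$. By stability, $\Omega$ lies between two shifts of $\phi$. After shifting $u$, we may assume that $\phi$ is the lowest shift that dominates all of $\Omega$.

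Suppose that $\phi\notin\Omega$. The right side of (8) is then positive on the compact set $\Omega\times[-K-1,K+1]$. It is lower semicontinuous by Fatou's lemma, so it is bounded away from zero. As $\Omega=Q_v\Omega$ and $\phi$ is uniformly continuous, there is an $\eta\in(0,1)$ such that $\phi_\eta=\phi(\cdot-\eta)$ dominates $\Omega$ on $[-K-1,K+1]$ and
$$\delta:=\sup_{\tilde u\in\Omega}\ \sup_x\ \max\big(\tilde u(x)-\phi_\eta(x),0\big)\le\bar\delta .$$
Applying (9) to $\phi_\eta$ and using $\Omega=Q_v\Omega$ again gives $\delta\le\frac34\delta$. So $\phi_\eta$ dominates $\Omega$ everywhere, contrary to the choice of $\phi$.

Hence $\phi\in\Omega$. Since $\phi$ is continuous, a subsequence of $(Q_v^hu)$ converges to it uniformly. By (10) and its lower counterpart, the whole sequence converges. □

The restriction $d\ge3$ is necessary. For $d=1$, the law of a random sign is a fixed point, so the error does not shrink. For $d=2$ we have $g(q)-q=q^2(1-q)(3-2q)$, so the iterates $g^h(q)$ tend to $1$ for every $q>0$. Choose $q_h\downarrow0$ with $g^h(q_h)>\frac12$, and then $K_h>0$ such that $u(x)\ge q_h$ implies $Q^hu(x+K_h)\ge\frac12$. Some law $u$ on $\mathbb R$ satisfies $u(-h^2-K_h)\ge q_h$ for all $h$. For this law, $\|\mathfrak r_h(X)\|\le e^{-h^2}$ with probability at least $\frac12$, which rules out every exponential rate.

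Because $\rho_d$ does not depend on the input law, we can estimate it with convenient inputs.

**Proposition 6.** *As $d\to\infty$,*
$$\rho_d^2=\frac{\pi}{2d}\Big(1+O\big(\sqrt{\ln d/d}\big)\Big).$$

*Proof.* Put $\zeta=\sqrt{\ln r/r}$. Let $G$ be a standard Gaussian $d\times r$ matrix with columns $G_i$, and let $Z=\mathfrak r(sG_1,G_2,\dots,G_r)$ for some $s>0$. All constants below are independent of $s$. Scale the dependency so that $a=(s\lambda_1,\lambda_2,\dots,\lambda_r)\in\ker G$ is a unit vector. With $|a|$ taken coordinatewise,
$$Z=\frac{G|a|}{\sum_{j\ge2}|a_j|+\big|\sum_{j\ge2}a_j\big|}.$$
Write $G=(GG^\top)^{1/2}R$, where $R$ has orthonormal rows and is independent of the Wishart matrix $GG^\top$. The vector $|a|$ depends only on $s$ and $\ker G=\ker R$. So $\|G|a|\|^2/\|R|a|\|^2$ is a $\chi^2_r$ variable.

The plane $\ker G$ is distributed as the span of two independent standard Gaussian vectors $y,y'\in\mathbb R^r$. Put $y_\theta=y\cos\theta+y'\sin\theta$. The quantities
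$$\tfrac1r\|y_\theta\|^2,\qquad\tfrac1r\|y_\theta\|_1,\qquad\tfrac1r\langle y_\theta,\mathbf 1\rangle,\qquad\tfrac1r\langle|y_\theta|,y_{\theta'}\rangle$$
are averages of independent subexponential variables, with means $1$, $\sqrt{2/\pi}$, $0$ and $0$. They are $O(1)$-Lipschitz in the angles when $\|y\|,\|y'\|\le2\sqrt r$. Bernstein's inequality on a grid of mesh $1/r$ shows that, with probability $1-O(r^{-5})$, all are uniformly within $O(\zeta)$ of their means.

On this event the denominator of $Z$ is $\sqrt{2r/\pi}\,(1+O(\zeta))$. The projection of $|a|$ onto $\ker G$ has norm $O(\zeta)$, so $\|R|a|\|=1-O(\zeta^2)$. For large $d$ it follows that $\|Z\|=\sqrt{\pi/2}\,(1+O(\zeta))$ with probability at least $1-r^{-4}$.

With probability at least $\frac12$, all $\|G_i\|$ equal $\sqrt d\,(1+O(\zeta))$. Conditioning on this event and using Prop. 2, we obtain numbers $\rho_\pm=\sqrt{\pi/(2d)}\,(1\pm C\zeta)$ with the following property. For input norms $(s,1,\dots,1)$, the output norm lies outside $[\rho_-,\rho_+]$ with probability at most $4r^{-4}$. By Prop. 3, this extends to $s\in\{0,\infty\}$.

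Now let each input have norm $1$ with probability $1-r^{-2}$, and norm $0$ or $\infty$ otherwise. The output norm then lies outside $[\rho_-,\rho_+]$ with probability at most $4r^{-4}+\binom r2r^{-4}\le r^{-2}$. By monotonicity, scaling and induction, each of the events $\|\mathfrak r_h(U_1)\|>\rho_+^h$ and $\|\mathfrak r_h(U_1)\|<\rho_-^h$ has probability at most $r^{-2}$ for all $h$. Thm. 5 gives $\rho_-\le\rho_d\le\rho_+$. □

Taking logarithms proves (2).

## 4 Speedup for Asymptotically Elliptical Algorithms

We now apply these results to Radon parallelization, first at fixed accuracy and then at fixed confidence.

Elliptical solutions arise in two ways. They arise in the limit for any algorithm that is asymptotically normal with nonsingular covariance, such as regular empirical risk minimization [13]. They arise exactly in least squares regression, if the covariates are elliptical around the origin and the noise is independent of them and almost surely nonzero. Indeed, after a linear change of coordinates the design matrix $\mathbf X$ has spherical rows. For $n\ge d$ examples with noise vector $\mathbf e$, the error $(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf e$ is then spherical. By Thm. 5, a fixed number $n\ge d$ of examples per processor yields an error of order $N^{-\gamma_d/2}$ from $N=cn$ examples, even if the noise has no moments.

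**Proposition 7.** *Let $X$ be spherical and let $t>0$ satisfy $P(\|X\|>t)>0$. Then, as $h\to\infty$,*
$$-\ln P(\|\mathfrak r_h(X)\|>t)=\Theta(2^h).$$
*Consequently, $-\ln P(\|W\|>x)=\Theta\big(x^{\ln2/\ln(1/\rho_d)}\big)$ as $x\to\infty$.*

*Proof.* The probability tends to zero by Thm. 5, so (1) bounds it by $\exp(-\Omega(2^h))$. For the converse we show that for every spherical $X$, all $0<a\le s$ and all $\eta\in(0,1)$,
$$P\big(\|\mathfrak r_1(X)\|\ge(1-\eta)s\big)\ge C_d^{-1}(\eta a/s)^{d-1}\,P(\|X\|\ge s)^2\,P(\|X\|\ge a)^d .\tag{11}$$
By scaling and Prop. 2, it suffices to treat $a=1$ and inputs with norms $(s,s,1,\dots,1)$.

With a positive probability depending only on $d$, the simplex $\operatorname{conv}(U_1,U_3,\dots,U_r)$ contains a fixed ball around the origin. Then so does $\operatorname{conv}(X_1,X_3,\dots,X_r)$, so its barycentric coordinates are Lipschitz with a constant depending only on $d$. With conditional probability at least of order $(\eta/s)^{d-1}$, the point $X_2$ is so close to $X_1$ that its coordinates satisfy $\sum_{j\ge3}|\lambda_j|\le\eta/2$. In that case
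$$Z=\frac{X_2+\sum_{\lambda_j<0}|\lambda_j|X_j}{1+\sum_{\lambda_j<0}|\lambda_j|},\qquad\text{so}\qquad\|Z\|\ge\frac{s-\eta/2}{1+\eta/2}\ge(1-\eta)s .$$
This proves (11).

Choose $s_0>t$ with $P(\|X\|\ge s_0)>0$. Put $s_{h+1}=(1-\eta_02^{-h})s_h$, with $\eta_0$ so small that all $s_h>t$. By Thm. 5 there is an $a_0\in(0,t)$ with $P(\|\mathfrak r_h(X)\|\ge a_0\rho_d^h)\ge\frac12$ for all $h$. By (11), the numbers $\ell_h=-\ln P(\|\mathfrak r_h(X)\|\ge s_h)$ satisfy $\ell_{h+1}\le2\ell_h+O(h+1)$. Hence $\ell_h=O(2^h)$.

For the last claim take $X=W$ and $t=1$. This gives $-\ln P(\|W\|>\rho_d^{-h})=\Theta(2^h)$, and monotonicity in $x$ covers the values in between. □

Suppose the solutions are elliptical with unbounded support, and the $\epsilon$-optimal set of $f$ is a bounded neighborhood of $w^*$. Then Prop. 7 gives $\ln(1/\Delta)=\Theta(c^{1/\log_2r})$ for the actual failure probability $\Delta$. So the confidence exponent of [9] cannot be improved, even for Gaussian solutions.

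We turn to the speedup as $\epsilon\to0$. Let $n_h(\epsilon,\Delta)$ be the least $n$ such that $c=r^h$ processors achieve the $(\epsilon,\Delta)$-guarantee whenever they run $\mathcal A$ with a common parameter of at least $n$. The case $h=0$ is the serial algorithm. In the cost model of [9], the speedup is
$$\sigma_h(\epsilon,\Delta)=\frac{T_{\mathcal A}(n_0(\epsilon,\Delta))}{T_{\mathcal A}(n_h(\epsilon,\Delta))+hr^3}.$$

**Corollary 8.** *Let $d\ge3$ and $T_{\mathcal A}(N)\sim\tau N^\kappa$ with $\tau,\kappa>0$. Let $f(w^*+y)-f(w^*)=y^\top Hy+o(\|y\|^2)$ with $H\ne0$ positive semidefinite. Suppose that $N^\beta(\mathcal A(N)-w^*)$ converges in distribution to $SX$, where $\beta>0$, $S$ is invertible and $X$ is spherical with full support. Then for each $\Delta\in(0,1)$ there is a $C>0$ such that*
$$\lim_{\epsilon\to0}\sigma_h(\epsilon,\Delta)=(C+o(1))\,c^{\kappa\gamma_d/(2\beta)}\qquad\text{as }c=r^h\to\infty .$$
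*For asymptotically normal algorithms, where $\beta=\frac12$, the speedup is $\Theta(c^{\kappa\gamma_d})$.*

*Proof.* Fix $h$, and let $w_{h,n}$ be the output when each processor runs $\mathcal A(n)$. The tree is affine equivariant. Its output is unique and continuous near almost every tuple of independent copies of $SX$. Hence, in distribution,
$$n^{2\beta}\big(f(w_{h,n})-f(w^*)\big)\longrightarrow Y_h:=\|H^{1/2}S\,\mathfrak r_h(X)\|^2 .$$
By the remark after Prop. 2, $W$ and all $\mathfrak r_h(X)$ have full support. So $Y_h$ is almost surely positive with support $[0,\infty)$, and it has a unique $(1-\Delta)$-quantile $y_h>0$. It follows that $n_h(\epsilon,\Delta)\sim(y_h/\epsilon)^{1/(2\beta)}$ as $\epsilon\to0$, and therefore $\sigma_h(\epsilon,\Delta)\to(y_0/y_h)^{\kappa/(2\beta)}$.

By Thm. 5, $\rho_d^{-2h}y_h$ converges to the unique, positive $(1-\Delta)$-quantile of $s^2\|H^{1/2}SW\|^2$. Since $\rho_d^{-2h}=c^{\gamma_d}$, the claim follows. □

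In this regime, (1) certifies only a speedup that stays bounded as $c$ grows. Averaging achieves $c^\kappa$ for Gaussian limits, slightly more than Radon points do, but it has no analogue of the distribution-free bound (1). For a spherical stable limit of index $1/(1-\beta)$ with $\beta<\frac12$, averaging again achieves $c^\kappa$. Radon parallelization is then faster by a power of $c$ as soon as $\gamma_d>2\beta$, which holds for all large $d$.

## 5 Conclusion

In dimension at least three, the iterated Radon point forgets the radial distribution of elliptical inputs, apart from one scale factor. Each level asymptotically multiplies the squared error by $\rho_d^2\sim\pi/(2d)$, while the logarithm of the inverse failure probability grows only like $2^h$. The unchanged scheme of [9] therefore has a high-accuracy speedup exponent that approaches that of averaging as the dimension grows. We have located $\rho_d$ only asymptotically, and its value in small dimensions is open. So are the limit for Gaussian inputs in the plane and the behavior as $h\to\infty$ for fixed non-elliptical inputs, to which the reflection argument does not apply.
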